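# Sharp residual bounds for a partial inexact proximal point method

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how fast the partial inexact proximal point method of Chen, Li and Zhang can be made by choosing its parameters. Fix the penalty parameter and the relaxation factor, let the second objective be affine, and let $\theta\in[1/2,1)$ be the tolerance in the inexactness criterion. Allow all proximal parameters that satisfy the criterion, and all step lengths between zero and the prescribed one. The best worst-case residual after $N$ iterations then has the exact order $\sqrt{(1-\theta)/N}+1/N$. For each $\theta$ and $N$, one problem with two subspaces gives the lower bound for all these choices at once. A constant step length with a predetermined schedule of proximal parameters gives the upper bound. In particular, the order $1/N$ is reached by Fejér monotone iterates, with no anchoring, momentum or averaging step. The upper bound extends to a smooth convex second objective if the penalty is at least half its smoothness constant and its gradient is evaluated at the output of the exact subproblem. In contrast, with the prescribed "optimal" step length, no constant proximal parameter improves on $1/\sqrt N$.

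**Keywords:** Separable convex programming; Prediction-correction method; Projective splitting; Fejér monotonicity; Lower complexity bound

(2020 MSC 65K10, 90C25, 90C60)

## 1 Introduction

Our subject is the separable convex program

$$\min\ \theta_1(x)+\theta_2(y),\quad \text{s.t. } Ax-y=0,\ x\in X,\ y\in Y, \tag{1}$$

where $X\subset\mathbf R^n$ and $Y\subset\mathbf R^m$ are nonempty closed convex sets. Write $g=\nabla\theta_2$, and let $N_Y$ be the normal cone of $Y$. With a multiplier $\lambda\in\mathbf R^m$, the Karush–Kuhn–Tucker (KKT) conditions are

$$x\in\operatorname*{argmin}_{x'\in X}\{\theta_1(x')-\lambda^TAx'\},\qquad 0\in g(y)+\lambda+N_Y(y),\qquad Ax=y. \tag{2}$$

Chen, Li and Zhang [1] proposed a partial inexact proximal point method (PIPPM) for this problem. It combines the proximal point form of the alternating direction method of multipliers (ADMM) [2] with an optimized correction of the kind used in Ref. [3]. Fix $\beta>0$, $\theta\in(0,1)$ and $\gamma\in[1,2)$. An iteration from $v^k=(y^k,\lambda^k)$ has two phases.

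*Prediction phase.* Compute

$$\begin{cases}\tilde x^k\in\operatorname*{argmin}_{x\in X}\{\theta_1(x)-(\lambda^k)^TAx+\frac\beta2\|Ax-y^k\|^2\},\\ \tilde\lambda^k=\lambda^k-\beta(A\tilde x^k-y^k),\\ \tilde y^k=P_Y\{y^k-\frac1{s_k}[g(y^k)+2\tilde\lambda^k-\lambda^k]\},\end{cases} \tag{3}$$

where the proximal parameter $s_k$ must satisfy

$$\|g(y^k)-g(\tilde y^k)+\beta(y^k-\tilde y^k)\|\le\theta s_k\|y^k-\tilde y^k\|. \tag{4}$$

*Correction phase.* Set $v^{k+1}=v^k-\gamma\alpha_k^*d^k$. Here $d^k$ is a KKT residual of the predictor, and $\alpha_k^*$ maximizes the guaranteed decrease of the squared distance to a solution.

Theorem 4.4 of Ref. [1] shows that $\{v^k\}$ is Fejér monotone. For bounded $s_k$ it implies $\min_{k\le N}\|v^k-\tilde v^k\|=O(N^{-1/2})$, where $\tilde v^k=(\tilde y^k,\tilde\lambda^k)$. We ask how much a better choice of parameters can gain.

The order $N^{-1/2}$ is the usual one for such methods. It holds for ADMM [4], the exponent is sharp [5], and averaging ADMM does not give an $O(1/N)$ KKT residual [6]. For affine $\theta_2$, PIPPM is an instance of the projective splitting of Eckstein and Svaiter [7]. Without regularity assumptions, the bounds we know for that family are $O(N^{-1/2})$ for the best residual and $O(1/N)$ for ergodic measures [8, 9].

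Residuals of order $1/N$ have been obtained by adding an anchor or momentum terms [10–13], and this order is optimal for nonexpansive fixed point problems [14]. These schemes are not Fejér monotone in general.

Let $R$ be the initial distance to the solution set, and put

$$\Gamma(\theta,N)=\sqrt{\frac{1-\theta}{N}}+\frac1N. \tag{5}$$

We prove the following, with constants that depend only on $\beta$ and $\gamma$.

(i) For each $\theta$ and $N$ there is a problem with $\theta_1=\theta_2=0$ on which the residuals up to iteration $N$ are at least $cR\,\Gamma(\theta,N)$. This holds for all $s_k$ satisfying (4) and all step lengths in $[0,\gamma\alpha_k^*]$, even if they are chosen with full knowledge of the problem.

(ii) For affine $\theta_2$ and $\theta\ge1/2$, one predetermined choice in this class gives a final residual of at most $CR\,\Gamma(\theta,N)$. The same bound holds for convex $\theta_2$ with a $2\beta$-Lipschitz gradient if $g$ is evaluated at $A\tilde x^k$, as in three-operator splitting [15].

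(iii) With the step length $\gamma\alpha_k^*$ and constant $s_k$, the worst-case residual is at least $cR/\sqrt N$, however the constant is tuned to $N$.

The order $1/N$ is not new in itself. The contributions are the sharp dependence on $\theta$ and the fact that this contraction method reaches $1/N$ through its parameters alone.

The mechanism is that $y^k-\beta\lambda^k$ moves slowly when $s_k$ is close to $\beta$. It then acts as a moving anchor, a device introduced explicitly for extragradient methods in Ref. [16]. Our proof passes dissipation from one component of the residual to the other, in the spirit of hypocoercivity [17]. The lower bound adds a travelling wave estimate to the classical chain construction [18].

Section 2 states the assumptions, and Section 3 describes the method with free parameters. The upper bounds are proved in Section 4 and the lower bounds in Section 5. Section 6 lists what remains open.

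## 2 Preliminaries

Norms are Euclidean unless marked otherwise. We write

$$V^*=\{(y,\lambda)\mid (x,y,\lambda)\text{ satisfies (2) for some }x\},\qquad R=\operatorname{dist}(v^0,V^*),\qquad \kappa=\beta+\frac1\beta\ge2.$$

The letters $c$ and $C$ denote positive constants depending only on $\beta$ and $\gamma$. Their values may change between occurrences.

**Assumption 1** The function $\theta_1$ is closed, proper and convex, and the minimization in (3) has a solution for every $(y^k,\lambda^k)$.

**Assumption 2** The function $\theta_2$ is convex and differentiable on $\mathbf R^m$, and $g$ is $L$-Lipschitz with $L\le2\beta$.

**Assumption 3** The set $V^*$ is nonempty.

We use the Baillon–Haddad theorem, see Ref. [19].

**Lemma 2.1** Under Assumption 2, $\langle p-p',g(p)-g(p')\rangle\ge\frac1{2\beta}\|g(p)-g(p')\|^2$ for all $p,p'$.

Let $\mathcal G$ be the set of pairs $(Ax,\mu)$ such that $x$ minimizes $\theta_1(x')-\mu^TAx'$ over $X$. Define

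$$\mathcal K=\{(p,\mu,q,u)\mid (p,\mu)\in\mathcal G,\ u-g(p)\in N_Y(q)\}.$$

Thus $(y,\lambda)\in V^*$ if and only if $(y,\lambda,y,-\lambda)\in\mathcal K$.

**Lemma 2.2** If $(\Delta p,\Delta\mu,\Delta q,\Delta u)$ is the difference of two elements of $\mathcal K$, then

$$\langle\Delta p,\Delta\mu\rangle\ge0, \tag{6}$$

$$\langle\Delta q,\Delta u\rangle\ge-\frac\beta2\|\Delta p-\Delta q\|^2. \tag{7}$$

**Proof** Adding the two minimality inequalities gives (6). Let $\Delta g$ be the difference of the two values $g(p)$. Monotonicity of $N_Y$ and Lemma 2.1 give

$$\langle\Delta q,\Delta u\rangle\ge\langle\Delta q,\Delta g\rangle\ge\frac1{2\beta}\|\Delta g\|^2-\|\Delta p-\Delta q\|\,\|\Delta g\|.$$

Minimizing the right side over $\|\Delta g\|$ gives (7). □

## 3 Method for solving (1)

For $s_k>\beta$, put $t_k=1/(s_k-\beta)$. We use the positive definite matrices

$$Q_k=\begin{bmatrix}s_k&1\\1&1/\beta\end{bmatrix},\qquad Q_k^{-1}=\begin{bmatrix}t_k&-\beta t_k\\-\beta t_k&\beta^2t_k+\beta\end{bmatrix}, \tag{8}$$

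which act blockwise on $(y,\lambda)$.

**Algorithm 3.1**

Step 0. Choose $\beta>0$ and $v^0=(y^0,\lambda^0)$. For $k=0,1,\dots$, perform Steps 1–5.

Step 1. Compute $\tilde x^k$ as in (3), and put $p^k=A\tilde x^k$.

Step 2. Put $\tilde\lambda^k=\lambda^k-\beta(p^k-y^k)$.

Step 3. Choose $s_k>\beta$, and put $\tilde y^k=P_Y\{y^k-\frac1{s_k}[g(p^k)+2\tilde\lambda^k-\lambda^k]\}$.

Step 4. Put $d^k=Q_k(v^k-\tilde v^k)$.

Step 5. Choose $\alpha_k\ge0$, and put $v^{k+1}=v^k-\alpha_kd^k$.

Define

$$e^k=p^k-\tilde y^k,\qquad h^k=\frac{y^k-\tilde y^k}{t_k},\qquad u^k=s_k(y^k-\tilde y^k)-2\tilde\lambda^k+\lambda^k.$$

The optimality conditions of Steps 1 and 3 say that $(p^k,\tilde\lambda^k,\tilde y^k,u^k)\in\mathcal K$. Substitution gives

$$d^k=(\tilde\lambda^k+u^k,\ p^k-\tilde y^k)=(\beta e^k+h^k,\ e^k), \tag{9}$$

$$v^k-\tilde v^k=(t_kh^k,\ \beta e^k-\beta t_kh^k),\qquad \varphi_k:=\langle v^k-\tilde v^k,d^k\rangle=t_k\|h^k\|^2+\beta\|e^k\|^2. \tag{10}$$

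The predictor satisfies the first condition in (2) exactly and the other two up to $(1+L)\|d^k\|$. We estimate both this KKT residual $\|d^k\|$ and the residual $\|v^k-\tilde v^k\|$ in Theorem 4.4 of Ref. [1]. The second row of $Q_k$ gives

$$\|e^k\|\le\min\{\|d^k\|,\ \kappa\|v^k-\tilde v^k\|\}. \tag{11}$$

Put $\alpha_k^*=\varphi_k/\|d^k\|^2$. We call a run *$\theta$-admissible* if, for all $k$,

$$s_k\ge\beta/\theta,\qquad 0\le\alpha_k\le\gamma\alpha_k^*. \tag{12}$$

If $d^k=0$, the step length is immaterial, and in (12) we count $\alpha_k=\alpha_k^*=0$.

When $\theta_2$ is affine, the predictor, $d^k$ and $\alpha_k^*$ are exactly those of PIPPM. Criterion (4) then reads $s_k\ge\beta/\theta$, unless $\tilde y^k=y^k$, in which case $s_k$ can be increased without changing the iteration. So for affine $\theta_2$, the admissible runs are the runs of PIPPM in which shorter steps are also permitted.

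## 4 Convergence

Set

$$\alpha=\frac1{4\kappa},\qquad K=401\kappa^6,\qquad \sigma=\frac1K.$$

Throughout this section, Assumptions 1–3 hold and

$$\alpha_k=\alpha,\qquad t_k\ge\frac1\beta,\qquad |\sigma_k|\le\sigma,\quad\text{where }\sigma_k=t_{k+1}-t_k. \tag{13}$$

For any vectors $e,h$, any $t\ge1/\beta$ and $d=(\beta e+h,e)$, the Cauchy–Schwarz inequality gives

$$\alpha\|d\|^2\le\tfrac12(t\|h\|^2+\beta\|e\|^2),\qquad \|h\|\le\kappa\|d\|,\qquad \|d\|\le\kappa\|e\|+\|h\|. \tag{14}$$

The first inequality uses $\beta+1/t+1/\beta\le2\kappa$. It shows in particular that $\alpha\le\alpha_k^*/2$ whenever $d^k\neq0$.

**Lemma 4.1** For every $v^*\in V^*$,

$$\|v^{k+1}-v^*\|^2\le\|v^k-v^*\|^2-\frac\alpha2\varphi_k.$$

Consequently $\sum_k\varphi_k\le2R^2/\alpha$ and $\|d^0\|\le CR$.

**Proof** Apply Lemma 2.2 to the $k$-th predictor and $(y^*,\lambda^*,y^*,-\lambda^*)$. The sum of (6) and (7) is

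$$\langle\tilde v^k-v^*,d^k\rangle\ge-\frac\beta2\|e^k\|^2.$$

By (10), $\langle v^k-v^*,d^k\rangle\ge\varphi_k/2$. Expand $\|v^k-v^*-\alpha d^k\|^2$ and use $\alpha\|d^k\|^2\le\varphi_k/2$. □

From now on, $\Delta$ denotes the value at iteration $k+1$ minus the value at iteration $k$. Put

$$r=\Delta(th)=\sigma_kh^k+t_{k+1}\Delta h,\qquad \psi_k=t_{k+1}\|\Delta h\|^2+\beta\|\Delta e\|^2.$$

Step 5, (9) and (10) give

$$\begin{aligned}\Delta\tilde y&=-\alpha(\beta e^k+h^k)-r,\\ \Delta\tilde\lambda&=-\alpha e^k-\beta\Delta e+\beta r,\\ \Delta u&=\alpha e^k+2\beta\Delta e+\Delta h-\beta r.\end{aligned} \tag{15}$$

**Lemma 4.2** We have

$$\alpha\|d^{k+1}\|^2\le\alpha\|d^k\|^2-\frac{\psi_k}2+\frac{\sigma^2}{t_{k+1}}\|h^k\|^2. \tag{16}$$

If $t_k$ is an affine function of $k$ for $i\le k\le j$, then $\|d^j\|^2\le3\|d^i\|^2$. If it is constant there, then $\|d^j\|\le\|d^i\|$.

**Proof** Add (6) and (7) for two consecutive predictors. By (9) and (15),

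$$-\frac\beta2\|\Delta e\|^2\le\langle\Delta\tilde v,\Delta d\rangle=-\alpha\langle d^k,\Delta d\rangle-\beta\|\Delta e\|^2-\langle r,\Delta h\rangle.$$

Multiply by 2 and use $\alpha\|\Delta d\|^2\le\psi_k/2$, which follows from (14). This yields

$$\alpha(\|d^{k+1}\|^2-\|d^k\|^2)+2\sigma_k\langle h^k,\Delta h\rangle+t_{k+1}\|\Delta h\|^2\le-\frac{\psi_k}2. \tag{17}$$

Completing the square in $\Delta h$ gives (16).

Suppose that $\sigma_k=\sigma'$ for $i\le k<j$. Since $\sigma'\le t_{k+1}$, (17) shows that $\alpha\|d^k\|^2+\sigma'\|h^k\|^2$ is nonincreasing for $i\le k\le j$. By (14), $|\sigma'|\,\|h^k\|^2\le\frac\alpha2\|d^k\|^2$. Both remaining claims follow. □

So far only the sum of (6) and (7) has been used. The next lemma uses (7) alone, and this is where separability enters.

**Lemma 4.3** We have $\|d^k\|^2\le K(\|h^k\|^2+t_{k+1}\psi_k)$.

**Proof** Put $a_1=(\alpha h^k+r)/\beta$ and $a_2=2\beta\Delta e+\Delta h-\beta r$. By (15), inequality (7) becomes $\langle\alpha e^k+a_1,\alpha e^k+a_2\rangle\le\frac12\|\Delta e\|^2$. Equivalently,

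$$\Big\|\alpha e^k+\frac{a_1+a_2}2\Big\|^2\le\frac14\|a_1-a_2\|^2+\frac12\|\Delta e\|^2.$$

Hence $\alpha\|e^k\|\le\|a_1\|+\|a_2\|+\|\Delta e\|$.

Let $S=\sqrt{t_{k+1}\psi_k}$. Since $\beta t_{k+1}\ge1$, we have

$$\|\Delta e\|\le S,\qquad \|\Delta h\|\le\beta S,\qquad \|r\|\le\sigma\|h^k\|+S.$$

Therefore

$$\alpha\|e^k\|\le\Big(\frac\alpha\beta+\kappa\sigma\Big)\|h^k\|+(\kappa+3\beta+1)S\le\alpha\kappa\|h^k\|+5\kappa S.$$

By (14), $\|d^k\|\le(\kappa^2+1)\|h^k\|+20\kappa^3S$. The Cauchy–Schwarz inequality and $(\kappa^2+1)^2\le\kappa^6$ finish the proof. □

Lemma 4.1 gives the large weight $t_k$ only to the component $h^k$. We can now give it to the whole residual.

**Lemma 4.4** We have

$$\alpha\|d^{k+1}\|^2\le\Big(\alpha-\frac1{2Kt_{k+1}}\Big)\|d^k\|^2+\frac{\|h^k\|^2}{t_{k+1}}. \tag{18}$$

If $t_0=1/\beta$, then for every $N$,

$$\sum_{k<N}t_k\|d^k\|^2\le CR^2. \tag{19}$$

**Proof** Inserting Lemma 4.3 into (16) gives (18). Next, (13) implies

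$$t_{k+1}^2-t_k^2\le2\sigma t_{k+1},\qquad t_k/2\le t_{k+1}\le2t_k.$$

Also $2\alpha\sigma\le1/(4K)$. Multiplying (18) by $t_{k+1}^2$ therefore gives

$$\alpha t_{k+1}^2\|d^{k+1}\|^2\le\alpha t_k^2\|d^k\|^2-\frac{t_k}{8K}\|d^k\|^2+2t_k\|h^k\|^2.$$

Sum over $k$, and use $t_k\|h^k\|^2\le\varphi_k$ and Lemma 4.1. □

**Theorem 4.5** Under Assumptions 1–3, run Algorithm 3.1 with $\alpha_k=1/(4\kappa)$ and $s_k=\beta+1/t_k$. In each case below, $\{v^k\}$ is Fejér monotone with respect to $V^*$.

(i) Let $\theta\in[1/2,1)$ and $N\ge1$. Put $J=\min\{\lfloor N/2\rfloor,\lfloor1/(1-\theta)\rfloor-2\}$ and

$$t_k=\frac1\beta+\sigma\min\{k,\ J,\ N-k\},\qquad 0\le k\le N.$$

Then the run is $\theta$-admissible, and

$$\|d^N\|+\|v^N-\tilde v^N\|\le CR\,\Gamma(\theta,N).$$

(ii) Let $t_k=1/\beta+\sigma k$ for all $k$. Then $\|d^k\|\le CR/(k+1)$, $k\|d^k\|\to0$, and $v^k$ converges to a point of $V^*$.

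(iii) Let $t_k=t=N/(8\alpha K\ln N)$ for all $k$, where $N\ge2$ is large enough that $t\ge1/\beta$. Then $\|d^N\|\le CR\sqrt{\ln N}/N$.

**Proof** All three schedules satisfy (13), so Lemma 4.1 gives Fejér monotonicity.

(i) We have $\beta t_k\le1+J\le\theta/(1-\theta)$, which means $s_k\ge\beta/\theta$. Together with the observation after (14), this proves admissibility.

The schedule consists of an increasing affine piece, a constant piece and a decreasing affine piece. Lemma 4.2 gives $\|d^N\|^2\le9\|d^k\|^2$ for all $k\le N$.

Since $\sigma\le1/\beta$ and $\min\{k,J,N-k\}\ge(2J/N)\min\{k,N-k\}$, we have

$$\sum_{k<N}t_k\ge\frac{\sigma N(J+1)}4\ge\frac{\sigma N}{12}\min\Big\{N,\frac1{1-\theta}\Big\}.$$

Now (19) bounds $\|d^N\|$. Finally, $t_N=1/\beta$, so (8) gives $\|v^N-\tilde v^N\|\le C\|d^N\|$.

(ii) By (19), $\sum_k(k+1)\|d^k\|^2\le CR^2$. By Lemma 4.2,

$$(j+1)^2\|d^j\|^2\le C\sum_{j/2\le k\le j}(k+1)\|d^k\|^2.$$

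This proves both rate statements.

Lemma 4.1 gives $\sum_k\|y^k-\tilde y^k\|^2/t_k<\infty$, whereas $\sum_k1/t_k=\infty$. Along a subsequence, therefore, $y^k-\tilde y^k\to0$ and $v^k\to(\bar y,\bar\lambda)$. By (9) and (10), the quadruples $(p^k,\tilde\lambda^k,\tilde y^k,u^k)$ tend to $(\bar y,\bar\lambda,\bar y,-\bar\lambda)$ along it.

The set $\mathcal G$ is monotone. By Assumption 1, every vector equals $p+\mu/\beta$ for some $(p,\mu)\in\mathcal G$. Minty's theorem [19] shows that $\mathcal G$ is maximal monotone, and hence closed. Thus $\mathcal K$ is closed and $(\bar y,\bar\lambda)\in V^*$. Fejér monotonicity gives convergence of the whole sequence.

(iii) Put $c_1=1/(2\alpha K)$. Inequality (18) reads

$$\|d^{k+1}\|^2\le(1-c_1/t)\|d^k\|^2+\epsilon_k,\qquad \epsilon_k=\frac{\|h^k\|^2}{\alpha t}.$$

Here $c_1/t<1$, and Lemma 4.1 gives $\sum_k\epsilon_k\le CR^2/t^2$.

For $j=\lceil N/2\rceil$ we have $\exp(-c_1j/t)\le N^{-2}\le t^{-2}$, so $\|d^j\|^2\le CR^2/t^2$. Summing the recursion from $j$ to $N$ gives $\sum_{k=j}^N\|d^k\|^2\le CR^2/t$. Since $\|d^k\|$ is nonincreasing, $\|d^N\|^2\le CR^2/(tN)$. □

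## 5 Worst-case examples

In all the examples, $\theta_1=\theta_2=0$, $A=I$, and $X,Y$ are subspaces. Assumptions 1–3 hold, $0\in V^*$, and

$$\mathcal K=X\times X^\perp\times Y\times Y^\perp,\qquad p^k=P_X(y^k+\lambda^k/\beta).$$

For $(p,\mu,q,u)\in\mathcal K$, put $w=(q,\mu)$ and $\hat d=(\mu+u,p-q)$. Orthogonality and (9) give

$$\langle d^k,w\rangle+\langle\hat d,\tilde v^k\rangle=0. \tag{20}$$

In particular, $\langle d^k,\tilde v^k\rangle=0$. Every admissible run therefore satisfies

$$\|v^{k+1}\|^2=\|v^k\|^2-2\alpha_k\varphi_k+\alpha_k^2\|d^k\|^2\le\|v^k\|^2-(2-\gamma)\alpha_k\varphi_k. \tag{21}$$

Put $\Theta=\kappa/(1-\theta)$. By (8) and (12), the trace of the $2\times2$ matrix $Q_k^{-1}$ is at most $\Theta$. Hence

$$\|v^k-\tilde v^k\|^2\le\Theta\varphi_k,\qquad \|v^k-\tilde v^k\|\le\Theta\|d^k\|,\qquad \alpha_k\le2\Theta. \tag{22}$$

**The chain example.** Index the coordinates by $-M,\dots,M$, and let

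$$X=\{x\mid x_{2i}=x_{2i+1}\},\qquad Y=\{y\mid y_{2i-1}=y_{2i}\},$$

where each equation is imposed whenever both indices occur.

Fix a $C^2$ function $\chi:\mathbf R\to[0,1]$ that equals 1 on $[-1/2,1/2]$ and vanishes outside $(-1,1)$. For a width $W\ge4$, define

$$\chi_W(\xi)=W^{-1/2}\chi(\xi/W),\qquad i^\pm=i\pm\tfrac12(-1)^i,\qquad \Phi(\tau)_i=\chi_W(i^--\tau).$$

The starting point is $v^0=(\Phi(0),0)$. Counting entries gives

$$\|\Phi(\tau)\|^2\le3,\quad \|\Phi(\tau)\|_1\le3\sqrt W,\quad \|\Phi(0)\|^2\ge\tfrac12,\quad \|\Phi(0)\|_1\ge\tfrac12\sqrt W. \tag{23}$$

In particular, $R\le\sqrt3$. We shall choose $W=O(N)$. We then take $M=O(N)$ large enough that the iterates up to $N$, their predictors and the test waves below vanish near both ends of the chain.

Each projection enlarges a support by at most one index on each side. Thus

$$v^k\text{ is supported in }|i|\le W+1+2k,\qquad \tilde y^k,\ e^k\text{ are supported in }|i|\le W+3+2k. \tag{24}$$

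Moreover, $\tilde y^k_{2i}=\tilde y^k_{2i-1}$ and $\tilde y^k_{2i+1}-\tilde y^k_{2i}=e^k_{2i}-e^k_{2i+1}$. Summing the differences of the entries, and then of their squares, gives

$$\|\tilde y^k\|_\infty\le\|e^k\|_1,\qquad \|\tilde y^k\|_\infty^2\le2\|\tilde y^k\|\,\|e^k\|. \tag{25}$$

The next lemma shows that the iterates remain correlated with a travelling copy of the initial profile.

**Lemma 5.1** Suppose that $(1-\theta)N\ge1$. Let $W=D\sqrt{\Theta N}$, where $D\ge4$ is sufficiently large in terms of $\beta$ and $\gamma$. For a $\theta$-admissible run, put $\tau_j=\sum_{k<j}\alpha_k$. Then

$$\langle y^j,\Phi(\tau_j)\rangle\ge\frac18\qquad(0\le j\le N). \tag{26}$$

**Proof** In this proof, $C$ does not depend on $D$. Put $\bar\tau=2W+2N+2$. We first prove (26) for any $j\le N$ with $\tau_j\le\bar\tau+2\Theta$. Since $\Theta\le\kappa N$, such a $j$ satisfies $\tau_j\le CDN$.

For $0\le\tau\le\tau_j$, define

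$$a(\xi,\tau)=\chi_W(\xi-\tau)+\chi_W(\xi+\tau-2\tau_j),$$

$$b(\xi,\tau)=\chi_W(\xi-\tau)-\chi_W(\xi+\tau-2\tau_j).$$

These functions satisfy $\partial_\tau a=-\partial_\xi b$ and $\partial_\tau b=-\partial_\xi a$. The vectors

$$p_i=a(i^+,\tau),\quad \mu_i=(-1)^ib(i^+,\tau),\quad q_i=a(i^-,\tau),\quad u_i=-(-1)^ib(i^-,\tau)$$

form an element of $\mathcal K$. Let $w(\tau)$ and $\hat d(\tau)$ be the associated vectors in (20). The two blocks of $\hat d(\tau)$ have entries

$$b(i+\tfrac12,\tau)-b(i-\tfrac12,\tau),\qquad (-1)^i\big[a(i+\tfrac12,\tau)-a(i-\tfrac12,\tau)\big].$$

All these vectors have $O(W)$ nonzero entries. Derivatives of order $l\le2$ of $a$ and $b$ are $O(W^{-l-1/2})$. The mean value theorem and the two differential equations give

$$\|\hat d(\tau)\|\le\frac CW,\qquad \|w'(\tau)+\hat d(\tau)\|\le\frac C{W^2},\qquad \|w''(\tau)\|\le\frac C{W^2}. \tag{27}$$

Write $w_k=w(\tau_k)$ and $\hat d_k=\hat d(\tau_k)$. By Step 5 and (20),

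$$\langle v^{k+1},w_{k+1}\rangle-\langle v^k,w_k\rangle=\langle v^{k+1},w_{k+1}-w_k+\alpha_k\hat d_k\rangle+\alpha_k\langle\tilde v^k-v^{k+1},\hat d_k\rangle.$$

By (21), $\|v^{k+1}\|\le\sqrt3$. By (22) and (27), the first term on the right has absolute value at most

$$C(\alpha_k+\alpha_k^2)/W^2\le C\Theta\alpha_k/W^2.$$

Admissibility gives $\alpha_k\|d^k\|\le2\|v^k-\tilde v^k\|$. So the second term has absolute value at most $C\alpha_k\|v^k-\tilde v^k\|/W$. By (21) and (22),

$$\sum_{k<j}\alpha_k\|v^k-\tilde v^k\|\le\Big(\tau_j\,\Theta\sum_{k<j}\alpha_k\varphi_k\Big)^{1/2}\le C\sqrt{\Theta\tau_j}.$$

Consequently, for $D$ large enough,

$$|\langle v^j,w_j\rangle-\langle v^0,w_0\rangle|\le C\Big(\frac{\Theta\tau_j}{W^2}+\frac{\sqrt{\Theta\tau_j}}W\Big)\le\frac C{\sqrt D}\le\frac14.$$

Since $\chi\ge0$, we have $\langle v^0,w_0\rangle\ge\|\Phi(0)\|^2\ge1/2$. Also $w_j=(2\Phi(\tau_j),0)$. This proves (26) for the indices considered.

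It remains to rule out a long total step. Suppose that $j\le N$ is the first index with $\tau_j>\bar\tau$. By (22), $\tau_j\le\bar\tau+2\Theta$, so (26) holds at $j$. But (24) shows that $y^j$ and $\Phi(\tau_j)$ have disjoint supports, a contradiction. Hence $\tau_N\le\bar\tau$, and every $j\le N$ is covered. □

**Theorem 5.2** Fix $\beta>0$ and $\gamma\in[1,2)$. For every $\theta\in(0,1)$ and $N\ge1$, there are a problem with two subspaces in dimension $O(N)$ and a starting point with $R>0$ such that every $\theta$-admissible run satisfies

$$\min\{\|d^k\|,\|v^k-\tilde v^k\|\}\ge cR\,\Gamma(\theta,N)\qquad(0\le k\le N).$$

**Proof** Use the chain example.

*Case 1: $(1-\theta)N\ge1$.* Take $W$ as in Lemma 5.1. Then $1/W\ge c\,\Gamma(\theta,N)$, so it suffices to bound both residuals below by $c/W$.

If $\|y^k-\tilde y^k\|\ge1/32$, this follows from (22) and $\Theta\le\kappa W$.

Otherwise $\|\tilde y^k\|\le2$, and (23) and (26) give $\langle\tilde y^k,\Phi(\tau_k)\rangle\ge1/16$. Hence $\|\tilde y^k\|_\infty\ge1/(48\sqrt W)$. By (25), $\|e^k\|\ge c/W$, and (11) applies.

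*Case 2: $(1-\theta)N<1$.* Here $\Gamma(\theta,N)\le2/N$. Take $W=4N$, and let $\Sigma(x)$ denote the sum of the entries of $x$. The all-ones vector belongs to $X\cap Y$, so $\Sigma(\tilde\lambda^k)=\Sigma(u^k)=0$.

If $\Sigma(\lambda^k)=0$, then (9) and (10) give

$$\beta\Sigma(e^k)+\Sigma(h^k)=0,\qquad \Sigma(e^k)=t_k\Sigma(h^k).$$

Thus $\Sigma(e^k)=\Sigma(h^k)=0$. By induction, $\Sigma(\lambda^k)=0$ and $\Sigma(\tilde y^k)=\Sigma(y^k)=\Sigma(y^0)\ge\sqrt N$ for all $k$.

For $k\le N$, (24) shows that $\tilde y^k$ and $e^k$ have at most $19N$ nonzero entries. By (25),

$$\sqrt N\le19N\|\tilde y^k\|_\infty\le(19N)^{3/2}\|e^k\|.$$

Again (11) applies. In both cases the initial residual is nonzero, so $R>0$. □

Theorems 4.5(i) and 5.2 together answer the question of Section 1.

**Corollary 5.3** Let $\theta\in[1/2,1)$, and consider the problems with affine $\theta_2$ that satisfy Assumptions 1 and 3. Among all rules that produce $\theta$-admissible runs, the smallest worst-case value of $\|v^N-\tilde v^N\|/R$ lies between $c\,\Gamma(\theta,N)$ and $C\,\Gamma(\theta,N)$. The same holds for $\|d^N\|/R$, and for the minimum of either residual over $k\le N$.

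For an $L$-Lipschitz gradient, the standard way to guarantee (4) is to require $s_k\ge(\beta+L)/\theta$. The zero gradient is $L$-Lipschitz, so Theorem 5.2 applies with tolerance $\beta/(\beta+L)$. For fixed $L>0$, that rule cannot improve on $N^{-1/2}$. Evaluating $g$ at $p^k$ in Step 3 removes the need for this gap between $s_k$ and $\beta$.

Our last example concerns the prescribed step length.

**Theorem 5.4** Fix $\beta>0$ and $\gamma\in[1,2)$. For every $s>\beta$ and $N\ge1$, there are a problem with two subspaces and a starting point with $R>0$ such that the run with $s_k=s$ and $\alpha_k=\gamma\alpha_k^*$ satisfies

$$\min\{\|d^k\|,\|v^k-\tilde v^k\|\}\ge\frac{cR}{\sqrt N}\qquad(0\le k\le N).$$

The constant $c$ does not depend on $s$.

**Proof** For $s\ge2\beta$, apply Theorem 5.2 with $\theta=1/2$. Assume now that $s<2\beta$. A small constant $\eta=\eta(\beta)\in(0,1]$ is fixed in Case 1.

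*Case 1: $s-\beta\le\eta/N$.* Let $X,Y\subset\mathbf R^2$ be lines at an acute angle $\omega$ with $\sin^2\omega=1/(4N)$. Take $\|y^0\|=1$ and $\lambda^0=0$. Put

$$z^k=y^k+\lambda^k/\beta,\qquad B=\tfrac12\big[I-(2P_Y-I)(2P_X-I)\big].$$

The product of the two reflections is a rotation through $\pm2\omega$. Hence $\|Bz\|=\sin\omega\,\|z\|$ and $\|z-\tau Bz\|\ge\cos\omega\,\|z\|$ for all real $\tau$. From $P_Yu^k=0$ and (9),

$$e^k=Bz^k-\frac1\beta P_Yh^k,\qquad z^{k+1}=z^k-\alpha_k(\kappa e^k+h^k).$$

By (21), $\|v^k\|\le1$. So $\|y^k-\tilde y^k\|\le C$ and $\|h^k\|\le C\eta/N$, with $C$ independent of $\eta$.

While $\|z^k\|\ge1/2$, we have $\|e^k\|\ge1/(5\sqrt N)$ if $\eta$ is small. Then (10) gives $\alpha_k\le2\varphi_k/\|e^k\|^2\le C$, and therefore

$$\|z^{k+1}\|\ge\cos\omega\,\|z^k\|-C\eta/N.$$

Since $\cos^N\omega\ge3/4$, induction gives $\|z^k\|\ge3/4-C\eta\ge1/2$ for $k\le N$, once $\eta$ is small enough. The claim follows from (11).

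*Case 2: $\eta/N<s-\beta<\beta$.* Let $P=(P_{ij})$ be the $2\times2$ matrix $Q_k^{-1}$, with trace $T$ and smaller eigenvalue $\pi_1$. By (8),

$$2\le T\le C_1N,\qquad \frac1{2\kappa}\le\pi_1\le\beta,$$

where $C_1$ depends only on $\beta$. Define $\eta'$, $\rho\in(0,1)$ and $\bar\alpha$ by

$$\eta'=\min\Big\{\frac12,\frac1{4\kappa C_1}\Big\},\qquad 1-\rho^2=\frac{\eta'(2-\gamma)}N,\qquad \bar\alpha=\min\Big\{(1+\rho)\pi_1,\frac{\gamma T}2\Big\}.$$

Then $1+\rho\ge\gamma$, $\pi_1\le\bar\alpha\le2\beta$, and

$$\frac{\bar\alpha(T-\bar\alpha)}{1-\rho^2}\ge\frac{TN}{4\kappa\eta'}\ge T^2>\frac{T^2}4+1.$$

So there is $\zeta=T/2+\mathrm i\Omega$ with $\Omega>1$ and $|\zeta|^2=\bar\alpha(T-\bar\alpha)/(1-\rho^2)$. It satisfies $|1-\bar\alpha/\zeta|=\rho$.

Consider the lines $Y=\mathbf R(1,0)$ and $X=\mathbf R(b,1)$. In the coordinates $(y_1,y_2,\lambda_1,\lambda_2)$, (9) gives $\tilde v=(bd_4-d_3,\,0,\,d_1,\,-bd_1)$. Hence $v=Gd$, where

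$$G=\begin{bmatrix}P_{11}&0&P_{12}-1&b\\0&P_{11}&0&P_{12}\\P_{12}+1&0&P_{22}&0\\-b&P_{12}&0&P_{22}\end{bmatrix}.$$

This matrix is invertible because its symmetric part is positive definite. Put

$$\Pi=(P_{11}-\zeta)(P_{22}-\zeta)=-\Omega^2-\tfrac14(P_{11}-P_{22})^2<-1.$$

Expansion gives

$$\det(G-\zeta I)=(\Pi-P_{12}^2+1)(\Pi-P_{12}^2)+b^2\Pi.$$

The first term is positive, so we can choose $b>0$ to make $\zeta$ an eigenvalue of $G$.

We now form a product problem in $\mathbf R^5$ from two parts.

- The first part consists of two copies of this planar problem. They start at the real and imaginary parts of an eigenvector for $\zeta$. On this part $\varphi=(T/2)\|d\|^2$, and a step of length $\bar\alpha$ multiplies the complex eigenvector by $1-\bar\alpha/\zeta$.
- The second part is one coordinate with $X=\mathbf R$ and $Y=\{0\}$, so that $\tilde v=0$ and $v=Pd$. It starts at an eigenvector of $P$ for $\pi_1$. On this part $\varphi=\pi_1\|d\|^2$, and the step multiplies the iterate by $1-\bar\alpha/\pi_1$.

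If $\bar\alpha=\gamma T/2$, give the second part weight zero. Otherwise $1-\bar\alpha/\pi_1=-\rho$ and $\bar\alpha/\gamma\in[\pi_1,T/2]$, so the two parts can be weighted to make $\gamma\alpha_0^*=\bar\alpha$.

In either case, every nonzero part is multiplied by a number of modulus $\rho$. By induction, $\alpha_k=\bar\alpha$ and $\|v^k\|=\rho^k\|v^0\|$ for all $k$. The equality in (21) and $\rho^{2N}\ge1/2$ give

$$\|d^k\|^2=\frac{\gamma(1-\rho^2)}{(2-\gamma)\bar\alpha^2}\|v^k\|^2\ge\frac{\eta'}{8\beta^2N}\|v^0\|^2\qquad(k\le N).$$

Finally, $R\le\|v^0\|$ and $\|d^k\|\le2\kappa\|v^k-\tilde v^k\|$. □

Tab. 1 collects the results.

**Tab. 1** Worst-case value of $\|d^N\|/R$ for affine $\theta_2$, with $\beta$ and $\gamma$ fixed

| Proximal parameter | Step length | Bound | Result |
|---|---|---|---|
| Any constant $s>\beta$ | $\gamma\alpha_k^*$ | at least $c/\sqrt N$ | Theorem 5.4 |
| Constant, tuned to large $N$ | $1/(4\kappa)$ | at most $C\sqrt{\ln N}/N$ | Theorem 4.5(iii) |
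| $\beta+1/(\beta^{-1}+\sigma k)$ | $1/(4\kappa)$ | at most $C/N$ | Theorem 4.5(ii) |
| Best $s_k\ge\beta/\theta$, with $\theta\ge1/2$ | Best in $[0,\gamma\alpha_k^*]$ | exact order $\Gamma(\theta,N)$ | Corollary 5.3 |

## 6 Conclusions

For affine $\theta_2$, the tolerance in (4) determines how far PIPPM can be improved by choosing its proximal parameters and shortening its steps. A fixed tolerance leaves the order $N^{-1/2}$ unchanged. A tolerance with $1-\theta=O(1/N)$ permits the order $1/N$ while keeping Fejér monotonicity, and no admissible choice does better. With a suitably tuned constant proximal parameter, the step length that is optimal for one iteration is worse than a constant step in the worst-case KKT residual by a factor of at least order $\sqrt{N/\ln N}$.

The constants in Section 4 are crude, and we make no claim about practical running times. Two questions remain open. The first is the best order attainable with variable $s_k$ and $\theta$ close to 1 when the step length must equal $\gamma\alpha_k^*$. The second is whether the upper bound has an analogue for a monotone Lipschitz map $g$ that is not a gradient.

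## References

[1] Chen X B, Li G H, Zhang M Y. A partial inexact proximal point method for separable convex programming [J]. J Sichuan Univ: Nat Sci Ed, 2019, 56: 8.

[2] Cai X J, Gu G Y, He B S, Yuan X M. A proximal point algorithm revisit on the alternating direction method of multipliers [J]. Sci China Math, 2013, 56: 2179.

[3] Ye C H, Yuan X M. A descent method for structured monotone variational inequalities [J]. Optim Method Softw, 2007, 22: 329.

[4] He B S, Yuan X M. On non-ergodic convergence rate of Douglas–Rachford alternating direction method of multipliers [J]. Numer Math, 2015, 130: 567.

[5] Davis D, Yin W. Convergence rate analysis of several splitting schemes [EB/OL]. arXiv:1406.4834.

[6] Chen K, Sun D, Yuan Y, Zhang G, Zhao X. ADMM fails to achieve an $O(K^{-1})$ ergodic KKT residual bound [EB/OL]. arXiv:2608.16610.

[7] Eckstein J, Svaiter B F. A family of projective splitting methods for the sum of two maximal monotone operators [J]. Math Program, 2008, 111: 173.

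[8] Pentón Machado M. On the complexity of the projective splitting and Spingarn's methods for the sum of two maximal monotone operators [EB/OL]. arXiv:1707.08655.

[9] Johnstone P R, Eckstein J. Convergence rates for projective splitting [EB/OL]. arXiv:1806.03920.

[10] Lieder F. On the convergence rate of the Halpern-iteration [J]. Optim Lett, 2021, 15: 405.

[11] Kim D. Accelerated proximal point method for maximally monotone operators [J]. Math Program, 2021, 190: 57.

[12] Boţ R I, Nguyen D K. Fast Krasnosel'skiĭ–Mann algorithm with a convergence rate of the fixed point iteration of $o(1/k)$ [J]. SIAM J Numer Anal, 2023, 61: 2813.

[13] Sun D, Yuan Y, Zhang G, Zhao X. Accelerating preconditioned ADMM via degenerate proximal point mappings [J]. SIAM J Optim, 2025, 35: 1165.

[14] Park J, Ryu E K. Exact optimal accelerated complexity for fixed-point iterations [C]. Proceedings of the 39th International Conference on Machine Learning, 2022.

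[15] Davis D, Yin W. A three-operator splitting scheme and its optimization applications [J]. Set-Valued Var Anal, 2017, 25: 829.

[16] Alcala J K, Chow Y T, Sunkula M. Moving anchor extragradient methods for smooth structured minimax problems [EB/OL]. arXiv:2308.12359.

[17] Villani C. Hypocoercivity [M]. Providence: American Mathematical Society, 2009.

[18] Nesterov Y. Introductory lectures on convex optimization [M]. Boston: Kluwer, 2004.

[19] Bauschke H H, Combettes P L. Convex analysis and monotone operator theory in Hilbert spaces [M]. 2nd ed. Cham: Springer, 2017.
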